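\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\declaretheorem{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem,style=definition]{definition}
\declaretheorem[sibling=theorem,style=remark]{remark}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\hM}{\hat{\mathcal{M}}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Ex}{\mathbb{E}}

\title{Dynamic Maximal Independent Set in Time\\ Near-Linear in the Prediction Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maintenance of a Maximal Independent Set (MIS) in a graph with $n$ vertices and at most $m$ edges, under $u$ edge insertions and deletions for which a prediction is known in advance. Khan and Kumar [arXiv 2026] achieve $O(\eta_e+\eta_v^*)$ worst-case update time using $O(un)$ preprocessing. Here $\eta_e$ counts the distinct edges updated since the first misprediction, and $\eta_v^*$ is the total degree of the vertices whose MIS status has changed since then. One wrong update can make $\eta_v^*$ as large as $\Theta(n^2)$. We remove this term.

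Let $\eta\le\eta_e$ be the number of edges in which the real graph differs from the predicted one, and let $\eta'_e$ be the number of updates since the first misprediction.
\begin{enumerate}
\item \emph{Deterministic MIS.} For any $K$, after $\tO(K(u+n^2))$ preprocessing, every update with $\eta\le K$ takes $\tO(1+\eta)$ worst-case time. The choice $K=2m$ covers all updates. The MIS is returned as a pointer to a search structure. Keeping it in an array costs $O(\log n)$ more per changed vertex, and a term for these changes is unavoidable.
\item \emph{Fault tolerant MIS.} After $\tO(Kn^2)$ deterministic preprocessing of a graph, any batch of $f\le K$ insertions and deletions is answered in $\tO(f)$ time.
\item \emph{Faster preprocessing.} Using randomization, against an adaptive adversary, $\tO(u\tau)$ preprocessing suffices for $\tO(1+\eta'_e)$ worst-case update time, where $\tau\approx\min\{n,m^{2/3}\}$. The total update time is $O(u)+\tO(\eta'_e\min\{\eta_e,\tau\})$.
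\end{enumerate}
The main tool is a derandomization of the random greedy MIS that works for all predicted graphs at once. It gives a small family of solutions, one of which is cheap to repair whatever the errors are.
\end{abstract}

\section{Introduction}

A dynamic graph algorithm keeps a solution up to date while the edges of a graph change. It is \emph{incremental} if edges only arrive, \emph{decremental} if they only leave, and \emph{fully dynamic} if both can happen. A \emph{fault tolerant} algorithm preprocesses one fixed graph and then answers for a batch of changes to it.

We consider the \emph{Maximal Independent Set (MIS)} problem, which asks for a set of pairwise non-adjacent vertices that contains a neighbour of every other vertex. The best published deterministic algorithms need $O(\min\{n,m^{2/3}\})$ amortized update time~\cite{AOSS18,GK21,GKS26}, and may spend $\Theta(m)$ time on one update. Against an oblivious adversary, polylogarithmic time is possible~\cite{BDHSS19,CZ19}, and Blelloch et al.~\cite{BBDFL26} process a batch of $b$ updates in $O(b\log^2 n)$ expected time. Against an adaptive adversary, Chen, Fan and Zhang~\cite{CFZ26} recently obtained $\tO(m^{5/8})$ amortized time. In that setting combinatorial algorithms need $n^{1-o(1)}$ amortized time under the combinatorial BMM conjecture~\cite{BBFKS26}.

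In the \emph{prediction model}~\cite{BFNP24,HSSY24,LS24,KVL26}, the algorithm may preprocess a forecast of the update sequence. It must be correct whatever the real updates are, and its running time should reflect the quality of the forecast. Khan and Kumar~\cite{KK26} introduced dynamic MIS in this model. Their fully dynamic algorithm is deterministic and uses $O(un)$ preprocessing time and space. After the first misprediction it takes $O(\eta_e+\eta_v^*)$ worst-case time per update, and its total update time is $O(u+\eta'_e\eta_e+\eta'_e\eta_v^*)$. These are the best bounds known to us. The measures $\eta_e$ and $\eta'_e$ count the updates since the first misprediction, without and with repetitions. The measure $\eta_v^*$ is different in nature. It sums the degrees of the vertices that the algorithm moves into or out of its MIS, and it can be $\Theta(n^2)$ when $\eta_e=1$ (Remark~\ref{rem:example}). So a forecast with one mistake may give no gain over recomputation.

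\paragraph*{Our Results}
We bound the update time by the error in the \emph{edges} alone. Our measure $\eta\le\eta_e$ is the number of edges in which the real graph differs from a predicted graph (Definition~\ref{def:err}). The notation $\tO$ hides factors polylogarithmic in $nu$. After each update we return a \emph{handle}, which is a pointer to a read-only trie holding the entire MIS. It answers membership in $O(\log n)$ time. It also lists the MIS, or its difference from any earlier output, in $O(\log n)$ time per listed vertex. No repair is postponed to query time.

\begin{enumerate}
\item Deterministic prediction algorithms

\begin{restatable}[Fully Dynamic MIS]{theorem}{thmMain}\label{thm:main}
For any $1\le K\le 2m$, a handle of an MIS can be maintained deterministically under $u$ edge updates, using $\tO(K(u+n^2))$ preprocessing time and space. An update takes $\tO(1+\eta)$ worst-case time if $\eta\le K$, and $\tO(m)$ time otherwise. For $K=2m$, every update takes $\tO(1+\eta)$ time and the total update time is $O(u)+\tO(\eta'_e\eta_e)$.
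\end{restatable}

The algorithm of~\cite{KK26} keeps its MIS \emph{explicitly}, as an array of membership bits. In that model we replace the total degree $\eta_v^*$ of the changed vertices by their number $\eta_v\le n$.

\begin{restatable}[Explicit MIS]{theorem}{thmExp}\label{thm:exp}
Using $\tO(m(u+n^2))$ preprocessing time and space, an MIS can be maintained explicitly and deterministically with $\tO(1+\eta+\eta_v)$ worst-case time per update after the first misprediction. A variant takes $\tO(\eta_e+\min\{n,\eta_v^*\})$ time, where $\eta_v^*$ is the value attained by the algorithm of~\cite{KK26} on the same input.
\end{restatable}

\item Fault tolerant algorithm

\begin{restatable}[Fault Tolerant MIS]{theorem}{thmFT}\label{thm:ft}
For any $K\ge1$, a graph can be preprocessed deterministically in $\tO(Kn^2)$ time so that, given any $1\le f\le K$ edge insertions and deletions, a handle of an MIS of the resulting graph is found in $\tO(f)$ time.
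\end{restatable}

This is the time needed to read the batch, up to logarithmic factors. The previous deterministic bound~\cite{GKS26} uses only $O(m)$ preprocessing, but it handles deletions only and is $O(f^2)$ in terms of $f$.

\item Randomized prediction algorithm with faster preprocessing

\begin{restatable}[Improved Preprocessing]{theorem}{thmRand}\label{thm:rand}
Let $\tau=\lceil\min\{n,m^{2/3}\}\rceil$. A handle of an MIS can be maintained using $\tO(u\tau)$ expected preprocessing time and space, such that the following holds with high probability against an adaptive adversary. Every update takes $\tO(1+\eta)$ time while $\eta_e\le\tau$, and $\tO(\min\{\eta'_e,m\})$ time afterwards. The total update time is $O(u)+\tO(\eta'_e\min\{\eta_e,\tau\})$.
\end{restatable}
\end{enumerate}

\begin{remark}
The preprocessing in Theorem~\ref{thm:main} can exceed that of~\cite{KK26}. For $u\ge n^2$ and $K=n$ the two agree up to logarithmic factors, and for smaller $K$ ours decreases in proportion. Theorem~\ref{thm:rand} never exceeds $\tO(un)$. Its total update time is at most $\tO(u\tau)$ however bad the prediction is, a form of robustness that is noted as missing in~\cite{KK26}. In the incremental setting $\eta'_e=\eta_e$, so Theorem~\ref{thm:rand} gives $\tO(1+\eta_e)$ time for all errors. We do not improve the decremental bounds of~\cite{KK26}.
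\end{remark}

\paragraph*{Techniques and earlier ideas}
A single stored MIS can be ruined by one well-chosen edge. We store $\tO(K)$ solutions for each predicted graph, arranged so that every vertex pair is cheap to repair on average over them. Any $K$ errors then leave some solution that is cheap to repair, even if they are chosen with full knowledge of the data structure.

The solutions imitate the random greedy MIS, and we rely on known ideas about it. Its residual degrees decrease quickly~\cite{BFS12}, and an edge update changes it little in expectation~\cite{CHK16}. Neighbours can be stored by elimination time~\cite{BDHSS19,CZ19}. The closest analysis to ours is the step-by-step sensitivity analysis of Blelloch et al.~\cite{BBDFL26}, which already repairs a batch in near-linear expected time when the batch is independent of the random order. Families of precomputed solutions are also used for replacement paths~\cite{WY13,KP21} and for decremental triangle detection~\cite{BBFKS26}. We balance our family by multiplicative weights~\cite{AHK12}.

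Our main new step is Lemma~\ref{lem:pivots}. It uses conditional expectations (see~\cite{Rag88}) to construct, in $\tO(u+n^2)$ time, one greedy order that serves all $u$ predicted graphs and is cheap for any given weighting of the vertex pairs. Theorem~\ref{thm:rand} additionally uses the idea of switching to fresh secret copies~\cite{BJWY22}, and the idea of running an algorithm under a fixed budget per update~\cite{BFH19}.

\section{Preliminary}

The vertex set is $V=\{1,\dots,n\}$ with $n\ge2$. We write $G_k=(V,E_k)$ for the graph after $k$ real updates and $\M_k$ for the MIS reported for it. We write $\hat G_t=(V,\hat E_t)$ for the graph after $t$ predicted updates, and call $t\in\{0,\dots,u\}$ a \emph{time}. Both sequences start from the empty graph. A nonempty initial graph is encoded by a common prefix of insertions, which counts towards $u$. Every graph has at most $m$ edges, where $n\le m\le\min\{u,n^2\}$; short sequences are padded with empty updates. For a set $F$ of vertex pairs, let $\hat G_t\oplus F=(V,\hat E_t\sd F)$.

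We work in the word RAM model and use balanced search trees for all dictionaries. Throughout,
\[
L=\lceil\log_2(n(u+1))\rceil+1,\qquad h=\lceil\log_2 n\rceil\le L-1,\qquad \alpha=3281L^4,\qquad \beta=4\alpha .
\]
We do not optimize the powers of $L$. \emph{High probability} means probability $1-(nu)^{-c}$ for any desired constant $c$. An adaptive adversary sees the reported sets but not the random bits.

\paragraph*{Prediction Model for Dynamic Updates}
Suppose that $k$ real updates have arrived, and let $i^*\le k$ be the length of their longest common prefix with the prediction.

\begin{definition}[Error measures]\label{def:err}
Following~\cite{KK26}, let $\eta'_e=k-i^*$, and let $\eta_e$ be the number of distinct pairs in the updates $i^*+1,\dots,k$. Let $\eta_v$ be the maximum size, and $\eta_v^*$ the maximum total degree, of $\M_i\sd\M_{i^*}$ over $i^*<i\le k$. Degrees are maximized over the graphs concerned. In addition, let
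\[
\eta=\min\{\,|E_k\sd\hat E_{i^*}|,\ |E_k\sd\hat E_k|\,\}.
\]
\end{definition}

Thus $\eta\le\eta_e\le\eta'_e$ and $\eta\le2m$. Unlike $\eta_e$, the measure $\eta$ returns to zero whenever the real graph catches up with the prediction. The measures $\eta_v$ and $\eta_v^*$ depend on the algorithm's own outputs.

\begin{remark}\label{rem:example}
Let the prediction build two disjoint cliques of size $2s+1$, so that the MIS stored by~\cite{KK26} has one vertex in each. Let it then delete edges to turn each clique into the complete tripartite graph $K_{1,s,s}$ with that vertex as its apex. The stored MIS does not change during these deletions. Now insert one unpredicted edge between the apexes. Every new MIS omits an apex, and hence gains $s$ vertices of degree $s+1$. So $\eta_e=1$ and $\eta_v^*=\Theta(n^2)$.
\end{remark}

\paragraph*{Known tools}
The following result is needed only in Section~\ref{sec:rand}.

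\begin{theorem}[\cite{AOSS18,GK21}, see also~\cite{KK26}]\label{thm:known}
There is a deterministic algorithm that, started on any graph, explicitly maintains an MIS through $s$ edge updates in $\tO(m+s\tau)$ total time, where $m\ge n$ bounds the number of edges and $\tau=\lceil\min\{n,m^{2/3}\}\rceil$.
\end{theorem}

Handles are implemented by the standard technique of hash-consing.

\begin{lemma}\label{lem:handle}
Subsets of $V$ can be represented by handles that support the following. Given a handle of $A$ and a vertex $v$, we can test $v\in A$ in $O(\log n)$ time, and create a handle of $A\sd\{v\}$ in $\tO(1)$ time. Old handles remain valid. Given handles of $A$ and $B$, we can list $A\sd B$ in $O(1+|A\sd B|\log n)$ time.
\end{lemma}
\begin{proof}
Represent a set by a complete binary trie of depth $h$ with one bit per leaf. One global dictionary maps each pair of children to a unique parent node, so equal subtries are the same node. We create only polynomially many nodes, so a dictionary operation takes $O(L)$ time. To toggle $v$, rebuild its root-to-leaf path through the dictionary. To list $A\sd B$, descend both tries together and stop wherever the two nodes coincide. Every pair of distinct nodes visited lies above an element of $A\sd B$.
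\end{proof}

\section{Repairing a Greedy MIS}\label{sec:repair}

We first show how to turn a greedy MIS of $\hat G_t$ into an MIS of $\hat G_t\oplus F$. The cost is a sum over the pairs in $F$, and it does not depend on $t$.

\subsection{Data Structure}
A sequence of vertices, called \emph{pivots}, defines a greedy process on every $\hat G_t$. Pivots may repeat. Initially all vertices are \emph{alive} at all times. When a pivot $w$ is processed, it joins the set $\hM_t$ for every time $t$ at which it is alive. At each such time it \emph{kills} itself and its alive neighbours in $\hat G_t$.

If $x$ is alive at time $t$, let $d_t(x)$ be the number of alive vertices among $x$ and its neighbours in $\hat G_t$. Otherwise let $d_t(x)=0$. These values never increase as pivots are processed.

\begin{definition}[Layered sequence]
A pivot sequence $\sigma$ is \emph{layered} if it is divided into consecutive \emph{stages} $h,h-1,\dots,0$ such that, at the end of stage $j$, we have $d_t(x)\le2^{j-1}$ for all $x$ and $t$. Let $a(v)$ be $1$ plus the sum of $2^j$ over all occurrences of $v$ in $\sigma$, where $j$ is the stage of the occurrence. For a pair $xy$ and a set of pairs $F$, define the \emph{costs}
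\[
c_\sigma(xy)=a(x)a(y),\qquad c_\sigma(F)=\sum_{e\in F}c_\sigma(e).
\]
\end{definition}

Throughout stage $j$ we have $d_t(x)\le2^j$. After stage $0$ nothing is alive, so $\hM_t$ is an MIS of $\hat G_t$. The \emph{level} $\lambda_t(x)$ is the stage in which $x$ is killed at time $t$. Let $N_t^\downarrow(x)$ be the set of neighbours of $x$ in $\hat G_t$ whose level is at most $\lambda_t(x)$. These are the neighbours that are alive at the start of stage $\lambda_t(x)$. We have the following properties.
\begin{enumerate}
\item[(P1)] $1+|N_t^\downarrow(x)|\le2^{\lambda_t(x)}$.
\item[(P2)] If $v\in\hM_t$, then $2^{\lambda_t(v)}\le a(v)$. Indeed, $v$ is a pivot in stage $\lambda_t(v)$.
\item[(P3)] Every $x\notin\hM_t$ has a neighbour in $\hM_t$ on its own level, namely the pivot that killed it.
\item[(P4)] All neighbours of $x$ in $\hM_t$ lie in $N_t^\downarrow(x)$. Indeed, $x$ is dead once such a neighbour has joined $\hM_t$.
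\end{enumerate}
We say that $\sigma$ is \emph{stored} if we have the values $a(\cdot)$ and a handle of every $\hM_t$, and if we can find $\lambda_t(x)$ in $\tO(1)$ time and list $N_t^\downarrow(x)$ in $\tO(2^{\lambda_t(x)})$ time. Section~\ref{sec:pivots} shows how to store a sequence. Separately, we keep the predicted update times of every pair. This lets us test membership in $\hat E_t$ in $\tO(1)$ time and list $\hat E_t$ in $\tO(m)$ time, using an interval tree.

\subsection{Algorithm}
Split $F$ into the insertions $F^+=F\setminus\hat E_t$ and the deletions $F^-=F\cap\hat E_t$. When an insertion joins two vertices of $\hM_t$, we drop the one on the lower level. We then collect a set $X$ of candidates for joining the MIS, and finish greedily (Algorithm~\ref{alg:repair}). The full neighbourhood of a candidate is never scanned.

\begin{algorithm}
\caption{$\mathit{Repair}(\sigma,t,F)$: find an MIS of $\hat G_t\oplus F$.}\label{alg:repair}
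$D\gets\emptyset$\;
\ForAll{$xy\in F^+$ with $x,y\in\hM_t$}{add to $D$ an endpoint of minimum level\;}
$I\gets\hM_t\setminus D$ (as a handle)\;
$X\gets D\cup\bigcup_{v\in D}N_t^\downarrow(v)\cup\{x: vx\in F^-,\ v\in\hM_t,\ \lambda_t(x)=\lambda_t(v)\}$\;
$H\gets\bigl(\{xy:x\in X,\ y\in N_t^\downarrow(x)\}\setminus F^-\bigr)\cup F^+$\;
$X'\gets\{x\in X: \text{no edge of $H$ joins $x$ to $I$}\}$\;
$R\gets$ a greedy MIS of the graph induced by $H$ on $X'$\;
\Return a handle of $I\cup R$\;
\end{algorithm}

\subsection{Correctness}
Let $G=\hat G_t\oplus F$. The set $I$ is independent in $G$, since every inserted edge inside $\hM_t$ has lost an endpoint. Also $X\cap I=\emptyset$, since each candidate lies in $D$ or is adjacent in $\hat G_t$ to a vertex of $\hM_t$.

Consider $x\notin I\cup X$. Then $x\notin\hM_t$, so by (P3) it has a neighbour $v\in\hM_t$ on its own level. If $v\in D$ or $vx\in F^-$, then $x$ would be in $X$. Hence $v\in I$ and $vx$ is an edge of $G$.

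All pairs in $H$ are edges of $G$. Conversely, an edge of $\hat G_t$ inside $X$ is found from an endpoint of maximum level, and one between $X$ and $I$ is found by (P4). So $H$ contains every edge of $G$ inside $X$ or between $X$ and $I$. Therefore $X'$ is exactly the set of vertices outside $I$ with no $G$-neighbour in $I$, and $R$ is an MIS of $G[X']$. Thus $I\cup R$ is an MIS of $G$.

\subsection{Analysis}
By (P1), the time is $\tO(1+|F|+\sum_{x\in X}2^{\lambda_t(x)})$. Suppose an insertion $vy$ puts $v$ in $D$. This creates at most $2^{\lambda_t(v)}$ candidates, each of level at most $\lambda_t(v)$. By (P2), their contribution to the sum is at most
\[
4^{\lambda_t(v)}\le2^{\lambda_t(v)}2^{\lambda_t(y)}\le a(v)a(y).
\]
A deletion $vx$ that creates the candidate $x$ contributes $2^{\lambda_t(x)}=2^{\lambda_t(v)}\le a(v)a(x)$. Since also $|F|\le c_\sigma(F)$, we have proved the following.

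\begin{lemma}[Repair]\label{lem:repair}
Given a stored layered sequence $\sigma$, a time $t$ and a set of pairs $F$, a handle of an MIS of $\hat G_t\oplus F$ can be found in $\tO(1+c_\sigma(F))$ time.
\end{lemma}

\section{Choosing the Pivots Deterministically}\label{sec:pivots}

We are given a positive integer weight $\omega_e$ of $\tO(1)$ bits for every vertex pair $e$. Let $\Omega=\sum_e\omega_e$. We construct a layered sequence with $\sum_e\omega_ec_\sigma(e)\le\alpha\Omega$. To do this quickly, we must also keep the greedy processes of consecutive predicted graphs close to each other.

\subsection{Data Structure}
Let $T(x)$ be the set of times at which $x$ is currently alive, and let
\[
T(xy)=\{t:xy\in\hat E_t\}\cap T(x)\cap T(y).
\]
A pivot $w$ replaces $T(x)$ by $T(x)\setminus T(wx)$ for each $x\ne w$, and replaces $T(w)$ by $\emptyset$. We store all these sets as unions of maximal intervals. The maximal intervals of $T(xy)$ are the \emph{pieces} of $xy$. Each vertex keeps the pieces of its incident pairs in an interval tree.

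For a set of times $A$, let $\partial A$ be the set of $t\in\{1,\dots,u\}$ such that exactly one of $t-1$ and $t$ lies in $A$. The potential
\[
\Phi=\sum_x|\partial T(x)|
\]
measures how much consecutive processes differ. It is initially $0$.

In stage $j$, a pair $(x,t)$ is \emph{heavy} if $d_t(x)>2^{j-1}$. A stage is divided into \emph{rounds}, and $Z$ denotes the set of pairs that were heavy at the start of the current round. Write $Z_x=\{t:(x,t)\in Z\}$. For every vertex $w$ we maintain five scores:
\begin{align*}
\delta(w)&=\sum_{x\ne w}\bigl(|\partial T(wx)|-2\,|\partial T(wx)\cap\partial T(x)|\bigr), &
\omega(w)&=\sum_{y\ne w}\omega_{wy},\\
z(w)&=|T(w)\cap Z_w|+\sum_{x\ne w}|T(wx)\cap Z_x|, &
q(w)&=\sum_{y\ne w}\omega_{wy}\,a(y),\\
\pi(w)&=\text{the number of pieces of pairs incident to $w$}.
\end{align*}
Here $a(\cdot)$ refers to the pivots chosen so far. The score $z(w)$ is the number of pairs of $Z$ that the pivot $w$ would kill. Hence
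\begin{equation}\label{eq:z}
\sum_wz(w)=\sum_{(x,t)\in Z}d_t(x).
\end{equation}
Let $\Pi=\sum_w\pi(w)$ and $S=\sum_wq(w)$ denote the current totals. Note that $\sum_w\omega(w)=2\Omega$.

\subsection{Algorithm}
Each step picks a pivot whose progress pays for its side effects. In stage $j$ the rule is
\begin{equation}\label{eq:rule}
\frac{\delta(w)}{2u}+\frac1n+\frac{\pi(w)}{\Pi}+\frac{\omega(w)}{2\Omega}+\frac{q(w)}{S}\ \le\ \frac{20\,z(w)}{2^j|Z|},
\end{equation}
where $0/0=0$. Algorithm~\ref{alg:pivots} gives the whole construction.

\begin{algorithm}
\caption{$\mathit{Pivots}(\omega)$: build and store a layered sequence.}\label{alg:pivots}
\For{$j\gets h$ \KwTo $0$}{
 save a copy of all intervals and pieces\;
 \While{some pair is heavy}{
  start a round: set $Z$ to the heavy pairs and recompute $z(\cdot)$\;
  \While{$\sum_wz(w)>2^{j-2}|Z|$}{
   choose a vertex $w$ satisfying \eqref{eq:rule} and record $T(w)$\;
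   process $w$ as a pivot, add $2^j$ to $a(w)$, and update the scores\;
  }
 }
}
\end{algorithm}

\subsection{Correctness}
The next lemma says that an average pivot hardly increases $\Phi$. It is a version, for a sequence of graphs, of the cancellation behind the low sensitivity of the random greedy MIS~\cite{CHK16,BBDFL26}.

\begin{lemma}\label{lem:drift}
After any sequence of pivots, processing $w$ increases $\Phi$ by at most $\delta(w)$, and $\sum_w\delta(w)\le2u$. If all $d_t(x)\le2^j$, there are at most $u+2^j\Phi$ pieces.
\end{lemma}
\begin{proof}
Since $T(wx)\subseteq T(x)$, we have $\partial(T(x)\setminus T(wx))=\partial T(x)\sd\partial T(wx)$. So $|\partial T(x)|$ changes by exactly the term for $x$ in $\delta(w)$, while $|\partial T(w)|$ drops to $0$. This proves the first claim.

The contribution of a pair $xy$ to $\delta(x)+\delta(y)$ is
\[
2\sum_{t\in\partial T(xy)}\bigl(1-[t\in\partial T(x)]-[t\in\partial T(y)]\bigr).
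\]
A summand is at most $1$. It is positive only if $T(xy)$ changes at $t$ while neither $T(x)$ nor $T(y)$ does. In that case the $t$-th predicted update is to $xy$. Each $t$ has at most one such pair, which proves the second claim.

Since $\hat G_0$ is empty, a piece of $xy$ starts at some $t\ge1$. Either $xy$ is inserted at $t$, or an endpoint, say $x$, has $t\in\partial T(x)$. For a fixed $(x,t)$ of the latter kind there are at most $d_t(x)\le2^j$ choices of $y$.
\end{proof}

\noindent\textbf{A pivot exists.}
Sum \eqref{eq:rule} over all $w$. By Lemma~\ref{lem:drift}, the left sides total at most $5$. The loop condition makes the right sides total more than $5$. So some $w$ satisfies \eqref{eq:rule}.

\medskip\noindent\textbf{A stage has at most $L$ rounds.}
When a round ends, all heavy pairs lie in $Z$, and \eqref{eq:z} shows that there are at most $|Z|/2$ of them. The first round has $|Z|\le n(u+1)\le2^{L-1}$, which gives the bound.

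\medskip\noindent\textbf{The main inequality.}
A pair is killed at most once, so the values $z(w)$ of the pivots of one round total at most $|Z|$. The right sides of \eqref{eq:rule} therefore total at most $20/2^j$ over a round of stage $j$. Over stages $h,\dots,j$ they total at most $40L/2^j$. By Lemma~\ref{lem:drift}, the values $\delta(w)$ of all pivots so far total at least $\Phi$. Thus, at every moment of stage $j$,
\begin{equation}\label{eq:main}
\frac{\Phi}{2u}+\sum_{\text{steps so far}}\left(\frac1n+\frac{\pi(w)}{\Pi}+\frac{\omega(w)}{2\Omega}+\frac{q(w)}{S}\right)\le\frac{40L}{2^j},
\end{equation}
where each summand has the value it had at its step. All terms on the left are nonnegative, so each is bounded by the right side. In particular there are at most $40nL$ steps in all. So the algorithm terminates, and its output is layered by the condition of the outer \textbf{while} loop.

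\medskip\noindent\textbf{The cost.}
We have $S=\sum_y\omega(y)a(y)$, which starts at $2\Omega$. A step of stage $j$ raises it by $2^j\omega(w)$. By \eqref{eq:main}, a whole stage raises it by at most $80L\Omega$. There are at most $L$ stages, so $S\le82L^2\Omega$ always.

Now consider $Q=\sum_{xy}\omega_{xy}a(x)a(y)$, which starts at $\Omega$. A step of stage $j$ raises it by $2^jq(w)$. By \eqref{eq:main}, a whole stage raises it by at most $40L\cdot82L^2\Omega$. Hence the final value satisfies
\[
\sum_e\omega_ec_\sigma(e)=Q\le(1+3280L^4)\,\Omega\le\alpha\Omega .
\]

\subsection{Analysis}
We first bound the cost of simulating the process for an arbitrary choice of pivots.

\begin{lemma}\label{lem:sim}
Suppose that $d_t(x)\le2^j$ throughout each stage $j$, that there are $\tO(1)$ rounds, and that there are $\tO(n)$ steps. Let
\[
Y=u+\sum_{\text{steps}}2^j\pi(w),
\]
where $j$ and $w$ are the stage and the pivot of the step. We can process the pivots, find the heavy pairs at the start of each round and at the end of each stage, and maintain $\delta,z,\pi$ in $\tO(Y)$ total time. If the sequence is layered, we can store it within the same time and space. Moreover, $\sum_t|\hM_t\sd\hM_{t-1}|=O(Y)$.
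\end{lemma}
\begin{proof}
The scores are sums of contributions of single intervals. A piece $J$ of $wx$ contributes $1$ to $\pi(w)$ and $|J\cap Z_x|$ to $z(w)$. For each of the at most two times $t\in\partial J$, it contributes $-1$ to $\delta(w)$ if $t\in\partial T(x)$, and $+1$ otherwise. An interval $J$ of $T(w)$ contributes $|J\cap Z_w|$ to $z(w)$. We keep each $Z_x$ as a sorted list of intervals with prefix sums of their lengths. Then any contribution is computed in $\tO(1)$ time. We store the contributions with the intervals.

To process $w$, list its $\pi(w)$ pieces. For each piece $J=[p,p']$ of a pair $wx$, perform a \emph{cut}: remove $J$ from $T(x)$ and from all sets $T(xy)$. These cuts remove all pieces at $w$. Finally, delete the intervals of $T(w)$.

A cut replaces one interval of $T(x)$ by at most two, and changes $\partial T(x)$ only at $p$ and $p'+1$. So the only pieces whose extent or contribution can change are the pieces at $x$ that meet $[p-1,p'+1]$. The interval tree of $x$ lists them. Those inside $J$ are deleted, and we charge this to their creation. Each of the others contains $p-1$ or $p'+1$, so there are at most $2\cdot2^j$ of them. Each is replaced by at most two pieces. Hence a cut creates $O(2^j)$ intervals and takes $\tO(2^j)$ amortized time. We start with $O(u)$ intervals, so $O(Y)$ intervals are ever created and all steps take $\tO(Y)$ time.

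The set $Z_x$ is found by sorting the endpoints of the intervals of $T(x)$ and of the pieces at $x$. Doing this for all $x$ and recomputing the contributions takes $\tO(Y)$ time, as does saving a copy. Both happen $\tO(1)$ times.

The level $\lambda_t(x)$ is the least $j$ such that $t\in T(x)$ in the copy for stage $j$. The set $N_t^\downarrow(x)$ is given by the pieces at $x$ in that copy that contain $t$. Finally, the recorded sets $T(w)$ give the times at which $w\in\hM_t$, and consist of $O(Y)$ intervals in total. This bounds $\sum_t|\hM_t\sd\hM_{t-1}|$, and a sweep over $t$ builds all the handles by Lemma~\ref{lem:handle}.
\end{proof}

For Algorithm~\ref{alg:pivots}, inequality \eqref{eq:main} gives $\Phi\le80uL/2^j$ throughout stage $j$. By Lemma~\ref{lem:drift} there are then at most $81uL$ pieces, so $\Pi\le162uL$. Using \eqref{eq:main} again, the steps of stage $j$ satisfy $\sum2^j\pi(w)\le40L\cdot162uL$. Hence $Y=O(uL^3)$.

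Initializing $\omega(\cdot)$ and $q(\cdot)$ takes $\tO(n^2)$ time. In each of the $O(nL)$ steps we scan all vertices to test \eqref{eq:rule}, and add $2^j\omega_{xw}$ to $q(x)$ for every $x\ne w$. All numbers have $\tO(1)$ bits, so this takes $\tO(n^2)$ time in total. We obtain the following.

\begin{lemma}[Pivots]\label{lem:pivots}
Given positive integer weights $\omega_e$ of $\tO(1)$ bits, a layered sequence $\sigma$ with $\sum_e\omega_ec_\sigma(e)\le\alpha\sum_e\omega_e$ can be constructed and stored deterministically in $\tO(u+n^2)$ time. It satisfies $\sum_t|\hM_t\sd\hM_{t-1}|=\tO(u)$.
\end{lemma}

\section{Fully Dynamic MIS in Near-Linear Time}\label{sec:main}

We now combine several layered sequences so that every small set $F$ is cheap for one of them.

\subsection{Data Structure}
\begin{definition}[Balanced family]
A family $\sigma_1,\dots,\sigma_W$ of layered sequences is \emph{balanced} if every vertex pair $e$ satisfies
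\[
\sum_{r=1}^W\min\{c_{\sigma_r}(e),W\}\le\beta W .
\]
\end{definition}

We store a balanced family of size $W$ for every power of two $W\le4\beta K$. For each family we also store the prefix sums
\[
\ell_r(e)=\sum_{i\le r}\min\{c_{\sigma_i}(e),W\}\qquad\text{for all pairs $e$ and all $0\le r\le W$}.
\]
Let $\sigma^*$ be the only member of the family with $W=1$. After the first misprediction we maintain the sets $E_k\sd\hat E_{i^*}$ and $E_k\sd\hat E_k$ in search trees.

\subsection{Algorithm}
\noindent\textbf{Preprocessing.}
For each $W$ and $r=1,\dots,W$, obtain $\sigma_r$ from Lemma~\ref{lem:pivots} with the weights $\omega_e=2^{\lfloor\ell_{r-1}(e)/W\rfloor}$.

\medskip\noindent\textbf{Query.}
A query is a time $t$ and a set $F$ with $|F|\le K$. If $F=\emptyset$, return the handle of $\hM_t$ for $\sigma^*$. Otherwise use the family whose size $W$ is the least power of two greater than $2\beta|F|$. Call
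\[
\bar c_r=\sum_{e\in F}\min\{c_{\sigma_r}(e),W\}
\]
the \emph{truncated cost} of $\sigma_r$. Starting from the range $1,\dots,W$, repeatedly keep the half with the smaller total truncated cost. When one index $r$ remains, return $\mathit{Repair}(\sigma_r,t,F)$.

\medskip\noindent\textbf{Update.}
Until the first misprediction, return the handle of $\hM_k$ for $\sigma^*$. From then on, update the two difference sets, which change by at most two pairs each. Let $F$ be the smaller one and let $t\in\{i^*,k\}$ be its time. Then $G_k=\hat G_t\oplus F$ and $|F|=\eta$. If $\eta\le K$, answer the query $(t,F)$. Otherwise list the edges of $G_k$ and compute an MIS from scratch.

\subsection{Correctness}
By Lemma~\ref{lem:repair}, the output is an MIS whichever sequence is chosen. It remains to check that the preprocessing builds what we claimed.

\begin{lemma}\label{lem:bal}
Every constructed family is balanced, and all weights have $O(\alpha)$ bits.
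\end{lemma}
\begin{proof}
Let $\Psi_r=\sum_e2^{\ell_r(e)/W}$, so that $\Psi_0\le n^2$. The weights used for $\sigma_r$ satisfy $\omega_e\le2^{\ell_{r-1}(e)/W}\le2\omega_e$. Using $2^y\le1+y$ for $y\in[0,1]$, and then Lemma~\ref{lem:pivots}, we get
\[
\Psi_r-\Psi_{r-1}\le\frac2W\sum_e\omega_ec_{\sigma_r}(e)\le\frac{2\alpha}W\Psi_{r-1}.
\]
Thus $\Psi_r\le n^2\exp(2\alpha)$ for all $r\le W$, which bounds the weights. It also gives $\ell_W(e)/W\le2L+3\alpha\le\beta$.
\end{proof}

\subsection{Analysis}
We build at most $8\beta K$ sequences. Each takes $\tO(u+n^2)$ time, including its weights and prefix sums. So the preprocessing takes $\tO(K(u+n^2))$ time and space.

Consider a query with $F\ne\emptyset$. The required family exists, since $W\le4\beta|F|\le4\beta K$. As it is balanced, the average of $\bar c_r$ is at most $\beta|F|$. A halving step never increases the average over the current range, and takes $\tO(|F|)$ time using the prefix sums. So the final index satisfies $\bar c_r\le\beta|F|<W$. In particular, none of its terms is truncated, and $c_{\sigma_r}(F)\le\beta|F|$. By Lemma~\ref{lem:repair}, the query takes $\tO(1+|F|)$ time.

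An update before the first misprediction takes $O(1)$ time. Each of the $\eta'_e$ later updates takes $\tO(1+\eta)$ time if $\eta\le K$, and $\tO(m)$ time otherwise. Since $\eta\le\min\{\eta_e,2m\}$, we have our main result.

\thmMain*

For a single graph, take the predicted sequence that inserts its edges one by one, so that $u\le n^2$. Queries at time $t=u$ then give the following.

\thmFT*

To keep the MIS explicitly, take $K=2m$ and apply $\M_k\sd\M_{k-1}$ to the array after each update. By Lemma~\ref{lem:handle} this costs $O(\log n)$ per changed vertex. Before the first misprediction these changes total $\tO(u)$, by Lemma~\ref{lem:pivots}. After it,
\[
|\M_k\sd\M_{k-1}|\le|\M_k\sd\M_{i^*}|+|\M_{k-1}\sd\M_{i^*}|\le2\eta_v .
\]

The value of $\eta_v$ here refers to our outputs, and may be larger than for the outputs of~\cite{KK26}. To avoid losing on any input, we can run the algorithm of~\cite{KK26} first, while maintaining our two difference sets. The first time an update after the first misprediction takes more than $n$ steps, we abandon it and switch permanently to our algorithm. From then on we rewrite the array after each update, so an update takes $\tO(\eta_e+n)$ time. We also have $n=O(\eta_e+\eta_v^*)$ from then on, because these measures never decrease along a run of the algorithm of~\cite{KK26}. Before the switch, each update after the first misprediction takes $\tO(\min\{n,\eta_e+\eta_v^*\})$ time. The additional $O(un)$ preprocessing is within our bound, as $m\ge n$.

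\thmExp*

\begin{remark}
No explicit algorithm can take $o(n)$ time on all updates, even with a perfect prediction. Assadi et al.~\cite{AOSS18} showed that one update can force $\Omega(n)$ changes. Here is an instance in which knowing the future does not help. Take three copies of $K_{s,s}$ with sides $A_i,B_i$, and make $A_1\cup A_2\cup A_3$ a clique. Delete the edges of this clique one by one, and then insert a clique on $B_1\cup B_2\cup B_3$. During the deletions, every MIS contains all or none of each $B_i$, and at the start it contains at least two of them. Symmetrically, during the insertions it contains all or none of each $A_i$, and at the end at least two of them. If no update changes $s=n/6$ or more vertices, then between the two phases the MIS contains two of the $A_i$ and two of the $B_i$. This contradicts independence.
\end{remark}

\begin{remark}
A query may use any time $t$ and does not depend on earlier queries. Hence any rule that aligns the real graph with a closer predicted graph, such as the error correction of~\cite{KVL26}, can be used at the cost of running that rule.
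\end{remark}

\section{Improved Preprocessing with Randomization}\label{sec:rand}

Random pivots remove the $n^2$ term from the preprocessing. For large errors we run the algorithm $\mathcal A$ of Theorem~\ref{thm:known} in the background, and use a new random sequence only when $\mathcal A$ falls behind. This lets $\tO(\tau)$ sequences cover all error values.

\subsection{Data Structure}
A \emph{random sequence} is generated as follows. Stage $j$ consists of $s_j=\lceil4nL/2^j\rceil$ independent uniformly random pivots. If a heavy pair remains at the end of a stage, we discard the attempt and start again. The accepted sequence is layered.

For every power of two $W\le4\beta\tau$ we store a family of $W$ independent random sequences, without prefix sums. We also store a \emph{reserve} of $\tO(\tau)$ further independent random sequences. Its exact size is fixed in the analysis.

\subsection{Algorithm}
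\noindent\textbf{Preprocessing.}
Generate and store all these sequences using Lemma~\ref{lem:sim}. The scores are not needed.

\medskip\noindent\textbf{Update while $\eta_e\le\tau$.}
We track $\eta_e$ with a search tree, and proceed as in Section~\ref{sec:main} with $K=\tau$. Instead of halving, we sample $\Theta(L)$ members of the relevant family with fresh random bits, and use the one that minimizes $c_\sigma(F)$.

\medskip\noindent\textbf{Update once $\eta_e>\tau$.}
Let $k_0$ be the last index with $\eta_e\le\tau$. We save $E_{k_0}\sd\hat E_{i^*}$, which has at most $\tau$ pairs. The tasks of $\mathcal A$ are to build $G_{k_0}$ from this set, to initialize on it, and to process a queue of the later updates. We mirror its current set in a handle.

At update $k_0+s$, let $b=\tau+s$. Append the update to the queue and run $\mathcal A$ for at most $\min\{b,m\}$ operations. Mirroring is not counted in this budget, so the progress of $\mathcal A$ depends only on the predicted and real updates. If $\mathcal A$ finishes all its tasks, return its MIS. Otherwise the update is \emph{late}, and there are two cases.
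\begin{itemize}
\item If $b\ge m$, compute an MIS from scratch.
\item If $b<m$, let $F=E_k\sd\hat E_{i^*}$. Take $\Theta(L)$ unused sequences from the reserve, and run $\mathit{Repair}(\sigma,i^*,F)$ on the one that minimizes $c_\sigma(F)$. These sequences are never used again.
\end{itemize}

\subsection{Correctness}
Every output comes from Lemma~\ref{lem:repair}, from a static computation, or from $\mathcal A$ after it has processed all updates. So it is always an MIS, and randomness affects only the running time. We show below that the reserve never runs out.

\subsection{Analysis}
\begin{lemma}\label{lem:random}
A random sequence is generated and stored in $\tO(u)$ expected time, and it satisfies $\Ex[c_\sigma(e)]\le\alpha$ for every pair $e$.
\end{lemma}
\begin{proof}
For the analysis, let an attempt continue to the end even if it is discarded. While a pair is heavy in stage $j$, each step kills it with probability more than $2^{j-1}/n$. So it is heavy at the end of the stage with probability at most $\exp(-2L)$. By a union bound, an attempt is discarded with probability at most $L2^L\exp(-2L)\le1/2$.

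Since $2^j\le2n$, we have $s_j\le6nL/2^j$. So at most $12nL/2^j$ steps have been made at any moment of stage $j$. By Lemma~\ref{lem:drift}, each step raises $\Ex[\Phi]$ by at most $2u/n$, which gives $\Ex[\Phi]\le24uL/2^j$. If the attempt has not been discarded, there are at most $u+2^j\Phi$ pieces. Counting $\pi(w)$ as $0$ after a discard, each step thus has $\Ex[\pi(w)]\le50uL/n$. Hence $\Ex[Y]=O(uL^3)$ for an attempt. The expected number of attempts is at most two, so Lemma~\ref{lem:sim} gives the time bound.

Within an attempt, $\Ex[a(v)]\le1+6L^2\le7L^2$. Different steps are independent, and one step cannot pick two vertices. So $\Ex[a(x)a(y)]\le\Ex[a(x)]\,\Ex[a(y)]\le49L^4$ for $x\ne y$. Conditioning on acceptance at most doubles this.
\end{proof}

We store $\tO(\tau)$ sequences, so the expected preprocessing time and space are $\tO(u\tau)$.

\medskip\noindent\textbf{Updates with $\eta_e\le\tau$.}
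Fix a family of size $W$ and a pair $e$, and define $\ell_W(e)$ as before. By independence and Lemma~\ref{lem:random},
\[
\Ex\bigl[2^{\ell_W(e)/W}\bigr]\le(1+\alpha/W)^W\le\exp(\alpha).
\]
By Markov's inequality, $\ell_W(e)>\beta W$ has probability at most $2^{-2\alpha}$. So with high probability all families are balanced. This event does not depend on the real updates.

Given this event, for every nonempty $F$ with $|F|\le\tau$, at least half of the relevant family has truncated cost at most $2\beta|F|<W$. These members have $c_\sigma(F)\le2\beta|F|$. The sample contains one of them with high probability, and the update then takes $\tO(1+\eta)$ time.

\medskip\noindent\textbf{Updates with $\eta_e>\tau$.}
At update $k_0+s$ we have $|F|\le\eta_e\le b\le\eta'_e$. We also have $m\le\tau^2\le b\tau$. By Theorem~\ref{thm:known}, $\mathcal A$ has performed at most $\gamma b\tau$ operations by the end of this update, for a fixed $\gamma=\tO(1)$.

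For a power of two $B$, consider the late updates with $b<m$ and $B\le b<2B$. Each used at least $B$ operations of $\mathcal A$, and together they used at most $2\gamma B\tau$. So there are at most $2\gamma\tau$ of them. There are at most $L$ values of $B$, so a reserve of $O(\gamma\tau L^2)$ sequences always suffices.

Unused reserve sequences have influenced no earlier output. They are therefore independent of $F$, even for an adaptive adversary. By Lemma~\ref{lem:random} and Markov's inequality, each has $c_\sigma(F)\le2\alpha|F|$ with probability at least $1/2$. So with high probability the best of the $\Theta(L)$ sequences has this property. A union bound over the $u$ updates shows that every update of this phase takes $\tO(\min\{b,m\})$ time.

For the total time, note that a late update has used its whole budget $\min\{b,m\}$. So every update of this phase costs $\tO(1)$ times one plus the number of operations that $\mathcal A$ performs in it. These operations total at most $\gamma\eta'_e\tau$. Each earlier update after the first misprediction costs $\tO(\min\{\eta_e,\tau\})$. This completes the proof of the following.

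\thmRand*

\begin{remark}
The analysis of the first phase holds with any $K$ in place of $\tau$. So random pivots give the update bounds of Theorem~\ref{thm:main}, with high probability, after $\tO(Ku)$ expected preprocessing. All outputs are handles, so these algorithms can also be made explicit at $O(\log n)$ cost per changed vertex.
\end{remark}

\section{Conclusion}
We showed that a predicted update sequence lets a deterministic algorithm maintain an MIS in worst-case time near-linear in the number of wrongly predicted edges. The degrees of the affected vertices play no role. For explicit output, the only additional cost is that of writing the changes. With randomization, $\tO(u\min\{n,m^{2/3}\})$ preprocessing suffices for update time near-linear in $\eta'_e$, and the total update time is robust as well.

Three questions remain open. First, can the deterministic preprocessing be reduced to $\tO(Ku)$? The $n^2$ term comes only from the weights and prefix sums kept for all vertex pairs. Second, can $\tO(un)$ preprocessing give $\tO(1+\eta)$ update time for all values of $\eta$? Third, our bound is near-optimal for a batch given at once, but we have no matching lower bound for a single update. Update time sublinear in $\eta$ may therefore be possible.

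\end{document}
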